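# SCONE: Online Optimization under Random Constraints in Nearly Linear Memory, without Polynomial Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained online learners with small memory pay polynomially for the geometry of the feasible set, typically through a factor $(D/r)^2$, where $D$ is the diameter of the action set and $r$ is the inradius of the feasible set. Cutting-plane methods pay only $\log(D/r)$, but they store a $d\times d$ matrix. Against adversarial constraints this tradeoff is known to be unavoidable. We show that the polynomial price disappears when linear constraints are drawn independently from an arbitrary unknown distribution. Our algorithm, $\mathtt{SCONE}$, reads each constraint once and keeps $O(d\log^4(d/\alpha r))$ bits. It finds a point that violates a fresh constraint with probability at most $\alpha$ after
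$$\alpha^{-1}\,(d\log(1/\alpha))^{O(1)}\exp\big(O\big(\sqrt{\log d\,\log(1/r)}\big)\big)$$
rounds. In particular, halfspaces are properly learnable in nearly linear memory with sample complexity subpolynomial in the inverse margin. Our base algorithm solves noiseless Gaussian regression with condition number $\kappa=d^K$ from $d^{O(\sqrt K)}$ samples in nearly linear memory. This rules out, for every fixed $c>0$, a lower bound of the form $d\kappa^c$, as conjectured by Sharan, Sidford and Valiant.

## 1 Introduction

Constrained Online Convex Optimization (COCO) asks a learner to keep its cost low while the constraints are disclosed to it. Much recent work aims to make each round cheap. For example, $\mathtt{BAGEL}$ (Lu et al., 2025) stores a few vectors and obtains regret $O(T^{1-\beta})$ from $\widetilde O((D/r)^2T^{2\beta})$ separation calls. Its authors identify the factor $(D/r)^2$ as a limit on its usefulness. The same factor appears in the perceptron's mistake bound, and the condition number plays the same role for stochastic gradient descent. We study whether small memory forces this dependence.

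**Problem Setup and Metrics.** The action set is $\mathcal K=[-1,1]^d$, with diameter $D=2\sqrt d$. In round $t$ the learner plays $x_t\in\mathcal K$. It then receives a subgradient at $x_t$ of a convex cost $f_t$, and a constraint $\langle a_t,x\rangle\le b_t$ with $\|a_t\|=1$. The constraints are i.i.d. from an unknown distribution. Let $\mathcal K^\star$ be the set of actions that satisfy a random constraint almost surely. We measure
$$\mathtt{Regret}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K^\star}\sum_{t=1}^Tf_t(u),\qquad \mathtt{Viol}(T)=\#\{t:\langle a_t,x_t\rangle>b_t\}.$$
The second metric counts every infeasible round, however small the violation. The usual cumulative constraint violation is at most $D\cdot\mathtt{Viol}(T)$.

**Access and Memory.** The learner is given no interior point of $\mathcal K^\star$ and no oracle for it. It cannot revisit a constraint. It may process the current observation exactly and use fresh random bits, but it carries only $M$ bits to the next round.

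**Research Landscape.** Consider feasibility alone, and suppose that $\mathcal K^\star$ contains a ball of radius $r$. The perceptron stores one vector and is infeasible $O((D/r)^2)$ times. Cutting-plane methods store $\Omega(d^2)$ numbers and are infeasible $O(d\log(D/r))$ times. Blanchard (2024) proved that, for adversarial constraints and nearly linear memory, the exponent $2$ cannot be improved. Sharan et al. (2019) conjectured that a polynomial price persists even for i.i.d. Gaussian equality constraints. We therefore ask:

> *Must a learner with nearly linear memory pay a fixed power of the condition number when its data are i.i.d.?*

The answer is no. Our bounds are powers of
$$\mathsf S(d,\kappa)=d\exp\sqrt{\log d\,\log\kappa}.$$
By the AM–GM inequality, $\mathsf S(d,\kappa)^{O(1)}\le d^{O(1/\omega)}\kappa^{\omega}$ for every $\omega\in(0,1]$.

**Contributions.** We call the main algorithm $\mathtt{SCONE}$ (**S**ketched **CO**vers with **N**ested **E**stimation).

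1. **Ill-conditioned linear systems from a stream.** We apply the inverse of an unknown second-moment matrix using $\mathsf S(d,\kappa)^{O(1)}$ samples and nearly linear memory (Theorem 1). This gives the regression result (Corollary 1).
2. **Arbitrary constraint distributions.** We find a nearly feasible point with no moment assumption. The sample complexity is subpolynomial in the inverse margin and nearly linear in $1/\alpha$ (Theorem 2).
3. **Online guarantees.** For i.i.d. linear costs we obtain regret $O(\sqrt{dT})+\mathsf S(d,T/r)^{O(1)}$ with only $\mathsf S(d,T/r)^{O(1)}$ infeasible rounds. We also give a tradeoff for adversarial convex costs (Theorem 3).

**Paper Outlook.** Section 2 discusses earlier work and Section 3 fixes conventions. Section 4 presents the base solver, and Section 5 presents $\mathtt{SCONE}$. The appendices contain the full proofs.

## 2 Literature Review

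**Algorithms for COCO.** Sinha and Vaze (2024) obtain $\widetilde O(\sqrt T)$ regret and cumulative violation for adversarial constraints, and Yu et al. (2017) treat stochastic constraints. These results bound the total size of the violations, not their number. Sarkar and Sinha (2026) improve the violation bounds by projecting onto the intersection of all past constraints, which must then be stored. The separation-based methods of Garber and Kretzu (2022) and Lu et al. (2025) use little memory and pay $(D/r)^2$.

**Memory-Constrained Optimization.** Woodworth and Srebro (2019) asked for the tradeoff between memory and queries. Lower bounds were proved by Marsden et al. (2022) and strengthened most recently by Menart et al. (2026). For feasibility in the unit ball with $e^{-d^{o(1)}}\le r\le d^{-1/2}$ and $\delta\le1/4$, Blanchard (2024, Theorem 2) shows that a randomized algorithm needs either $d^{1+\delta}$ bits or $d^{-2\delta}r^{-2(1-4\delta)+o(1)}$ separation queries. His oracle changes over time. Yu and Blanchard (2026) treat the high-accuracy regime. The recursive cutting-plane method of Blanchard et al. (2023) improves on gradient descent at equal memory when $r\le d^{-\Omega(d)}$.

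**Memory-Constrained Regression.** For isotropic Gaussian data and subquadratic memory, Sharan et al. (2019) proved that accuracy $\epsilon$ needs $\Omega(d\log\log(1/\epsilon))$ samples. OpenAI (2026) obtains $\Omega(d\log(1/\epsilon))$. For condition number $\kappa$, accelerated stochastic gradient descent uses $\widetilde O(d\sqrt\kappa)$ samples (Jain et al., 2018). Sharan et al. conjectured that, for $\kappa$ polynomial in $d$, subquadratic memory forces $d\cdot\mathrm{poly}(\kappa)$ samples.

| Task | Method | Data | Memory | Cost |
|---|---|---|---|---|
| Feasibility | Perceptron | adversarial | $d$ | $(D/r)^2$ |
| Feasibility | Cutting planes | adversarial | $d^2$ | $d$ |
| Feasibility | Lower bound (Blanchard, 2024) | adversarial | $d^{1+o(1)}$ | $(D/r)^{2-o(1)}$ |
| Feasibility | **This paper** | i.i.d. | $d$ | $d^{O(1/\omega)}(D/r)^\omega$ |
| Regression | Jain et al. (2018) | i.i.d. Gaussian | $d$ | $d\sqrt\kappa$ |
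| Regression | **This paper** | i.i.d. Gaussian | $d$ | $d^{O(1/\omega)}\kappa^\omega$ |

*Table 1: Cost means infeasible rounds for feasibility and samples for regression. Polylogarithmic factors are omitted, and $\omega\in(0,1]$ is arbitrary.*

We use several known ideas.

- Chains of regularized matrices appear in Kapralov et al. (2014).
- Random shifting and rounding, used to make a recursive matrix computation repeatable, is due to Saks and Zhou (1999).
- Liu et al. (2025) solve explicit integer systems in linear space. We prove a cruder version.
- Sketching of leverage scores follows Spielman and Srivastava (2011) and Alon et al. (1999).
- Our covers adapt outlier removal (Blum et al., 1998) and repeated halving (Cohen et al., 2015).
- Alternating perceptron steps with changes of metric follows Dunagan and Vempala (2008), who store the metric explicitly. Normalizing by slacks comes from interior-point methods.

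What is new is a way to use such a metric through fresh samples alone, and to rebuild it without keeping its history.

## 3 Preliminaries

**Notation.** We take $d\ge2$, and all implicit constants are absolute. For $H\succ0$, write $\|x\|_H=\sqrt{x^\top Hx}$. Condition-number bounds satisfy $\kappa\ge2$. Accuracies and failure probabilities lie in $(0,1/2]$.

**Assumption 1 (Constraints).** Each pair $(a_t,b_t)$ is drawn from a fixed distribution, independently of the past. The set $\mathcal K^\star$ contains a ball of known radius $r$ and unknown center.

**Assumption 2 (Costs).** The costs are convex, with subgradients of norm at most $1$.

**Budgets.** Every loop below has a predetermined maximum length. A subroutine returns $0$ on overflow or division by zero. The sample and memory bounds therefore hold on every run, even when a hypothesis fails.

## 4 Base Algorithm: Linear Systems with Sample Access

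We can draw independent copies of a random vector $v\in\mathbb R^d$. We know numbers $\lambda>0$, $\kappa$ and $\Lambda\ge1$ such that
$$H=\lambda I+\mathbb E[vv^\top]\preceq\kappa\lambda I,\qquad \mathbb E\big[(v^\top H^{-1}v)\,vv^\top\big]\preceq\Lambda H.\tag{1}$$
The second condition holds if $v^\top H^{-1}v\le\Lambda$ almost surely. It also holds for centered Gaussians, with $\Lambda=d+2$.

Rescale so that $\lambda=1$. For a large power of two $\rho$, set
$$s=\lceil\log\kappa/\log\rho\rceil+1,\qquad H_j=\rho^jI+\mathbb E[vv^\top],\qquad \Delta_j=\rho^{j+1}-\rho^j,$$
$$P_j=H_jH_{j+1}^{-1}=I-\Delta_jH_{j+1}^{-1}.$$

**Algorithm 1 (Base Algorithm).** The output is $\mathrm{Solve}_0(b)$.

$\mathrm{Solve}_j(b)$: Start from $x=0$, repeat the following 11 times, and return $x$.

1. With $n=\rho^{25}$ fresh samples, accumulate $\hat r=b-\rho^jx-\frac1n\sum_iv_i\langle v_i,x\rangle$.
2. Set $x\leftarrow x+\mathrm{Crude}_j(\hat r)$.

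$\mathrm{Crude}_j(b)$: If $j=s$, return $\rho^{-s}b$. Otherwise:

1. Draw $u$ uniformly from the multiples of $\rho^{-5}$ in $[0,1)$. Define $\mathrm{rd}(t)=\rho^{-5}\lfloor\rho^5t+u\rfloor$.
2. Set $y=\mathrm{Solve}_{j+1}(b)$.
3. Compute $z=\widetilde P^{-1}y$ by Lemma 1 in Appendix A. Each time the entry $\widetilde P_{kl}$ is needed, recompute it by applying $\mathrm{rd}$ to coordinate $k$ of $e_l-\Delta_j\mathrm{Solve}_{j+1}(e_l)$.
4. Return $\mathrm{Solve}_{j+1}(b+\Delta_jz)$.

**Theorem 1.** *Assume (1). For a suitable $\rho$, Algorithm 1 returns, with probability at least $1-\delta$, a vector $x$ with*
$$\|x-H^{-1}b\|_H\le\epsilon\|b\|_{H^{-1}}.$$
*It uses $(\mathsf S(d,\kappa)\Lambda/\epsilon\delta)^{O(1)}$ samples and $O(d\log^2(d\kappa\Lambda/\epsilon\delta))$ bits.*

*Proof Sketch.* Rounding makes independent estimates of $P_j$ agree exactly. The stream therefore simulates read access to one fixed matrix. Exact arithmetic inverts that matrix with $d^{O(1)}$ reads, although its condition number can be $\rho$. High accuracy costs a power of $\rho$ in samples, but these samples are only averaged and trigger no recursive calls. The total is $d^{O(s)}\rho^{O(1)}$, and we balance the two factors. See Appendix B. ∎

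**Corollary 1.** *Let $a_t\sim N(0,\Sigma)$ be i.i.d., where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$. Let $b_t=\langle a_t,\theta\rangle$ with $\|\theta\|\le1$. With probability $9/10$, one can recover $\theta$ to Euclidean error $\epsilon$ in one pass, using $(\mathsf S(d,\kappa)\log(2/\epsilon))^{O(1)}$ samples and $O(d\log^2(d\kappa/\epsilon))$ bits.*

**Remark 1 (The Conjectured Lower Bound).** For $\kappa=d^K$ with $K\ge1$ and constant accuracy, the sample bound is $d^{O(\sqrt K)}$. Hence no lower bound $d\kappa^c$ with a fixed $c>0$ holds throughout the polynomial range. A weaker reading of the conjecture, in which $c$ depends on $K$, remains open. It would require $c=O(K^{-1/2})$.

## 5 SCONE for COCO under Random Constraints

We first treat the homogeneous problem. The samples are unit vectors $a$, and an unknown unit vector $x^*$ satisfies $\langle a,x^*\rangle\ge\gamma$ almost surely. We seek $x$ with $\Pr[\langle a,x\rangle\le0]\le\alpha$. Multiplying examples by their labels shows that this includes proper learning of halfspaces with margin $\gamma$.

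An arbitrary distribution need not satisfy (1) with a small $\Lambda$. We repair this by reweighting.

**Covers.** Let $v$ be a random vector with $\|v\|^2\le\kappa\lambda$, and put $\Lambda=32d\lceil\log_2\kappa\rceil\lceil\log_2(1/\alpha')\rceil$. An *$\alpha'$-cover* of $v$ consists of a sampler for a random vector $\tilde v$ and a test on vectors of squared norm at most $\kappa\lambda$. Its *matrix* is $H=\lambda I+\mathbb E[\tilde v\tilde v^\top]$. We require three properties.

- **(C1)** The sampler reads at most $\lceil1/\alpha'\rceil$ copies of $v$ and returns one of them, multiplied by a number in $[0,1]$.
- **(C2)** We have $\|u\|^2_{H^{-1}}\le\Lambda$ for every output $u$ of the sampler, and for every $u$ that passes the test.
- **(C3)** The vector $v$ passes the test with probability at least $1-\alpha'$.

Appendix C builds covers whose samplers and tests use only inner products with polylogarithmically many stored vectors. The matrix is never stored. By (C2), Theorem 1 can apply its inverse.

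**Parameters.** For a large constant $C$, set
$$L=\lceil C\log(d\log(2/\alpha)/\gamma)\rceil,\qquad\lambda=4^{-L},\qquad\kappa=16^L,\qquad\alpha'=\alpha/(2L+1).$$
With $\Lambda$ as above, this ensures $2^{-L}\le\gamma/(100\sqrt\Lambda)$. Also set
$$\eta=\frac1{200\Lambda},\qquad R=16\sqrt\Lambda,\qquad N=\frac{10R^2}{\eta},\qquad n=\Big\lceil\frac{\ln(100LN)}{\alpha'}\Big\rceil.$$

Phase $p$ starts with a point $\mu_p$ and a cover $\mathcal C_p$, whose matrix we denote $H^{(p)}$. Write $v_p(a)=a/(1+\langle a,\mu_p\rangle)$. Call $a$ *live* in phase $p$ if $1+\langle a,\mu_p\rangle\ge2^{-p}$ and $v_p(a)$ passes the test of $\mathcal C_p$.

**Algorithm 2 ($\mathtt{SCONE}$).** Set $\mu_0=0$ and build a cover $\mathcal C_0$ of $a$. For $p=0,\dots,L-1$, set $h=0$, draw $\iota$ uniformly from $\{1,\dots,N/4\}$, and repeat the following at most $N$ times.

1. Read $n$ samples. If a live one has $\langle v_p(a),h\rangle<-1/2$, set $g=v_p(a)$ for the first such sample and go to step 4. Call this iteration a *correction*.
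2. Otherwise call it a *probe*. Build a cover $\mathcal C$ of
$$v'(a)=\begin{cases}a/(1+\langle a,\mu_p+h\rangle)&\text{if $a$ is live and }\langle v_p(a),h\rangle\ge-1/2,\\0&\text{otherwise.}\end{cases}$$
3. If this is the $\iota$-th probe, set $\mu_{p+1}=\mu_p+h$ and $\mathcal C_{p+1}=\mathcal C$, and end the phase. Otherwise draw $g$ from the sampler of $\mathcal C$.
4. Use Algorithm 1 to compute $q\approx(H^{(p)})^{-1}g$, and set $h\leftarrow h+\eta q$.

Return $\mu_L$. If some phase has fewer than $\iota$ probes, return $0$.

**Theorem 2.** *For every distribution with margin $\gamma$, with probability at least $9/10$, $\mathtt{SCONE}$ returns $x$ with $\Pr[\langle a,x\rangle\le0]\le\alpha$. It uses*
$$\alpha^{-1}\big(\mathsf S(d,1/\gamma)\log(2/\alpha)\big)^{O(1)}\ \text{samples}\qquad\text{and}\qquad O\big(d\log^4(d/\alpha\gamma)\big)\ \text{bits}.$$

*Proof Sketch.* Rebuilding a cover can distort the metric by a polynomial factor in every direction, so volume is not a useful potential. We track only $\|x^*\|_{H^{(p)}}$. A regret bound shows that a random probe halves this quantity in expectation, up to a negligible additive term. Once it is small, every live constraint is satisfied. Each phase loses only $2\alpha'$ of live probability mass. See Appendix D. ∎

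We now return to the online problem.

**Theorem 3.** *Under Assumptions 1 and 2, there is $W=\mathsf S(d,T/r)^{O(1)}$ such that each of the following is achievable with $O(d\log^4(dT/r))$ bits.*

*(a) If $f_t(x)=\langle c_t,x\rangle$ and the triples $(a_t,b_t,c_t)$ are i.i.d., then*
$$\mathbb E\,\mathtt{Regret}(T)=O(\sqrt{dT}+W),\qquad\mathbb E\,\mathtt{Viol}(T)=O(W).$$

*(b) If the costs are chosen by an adaptive adversary, then for any chosen $\beta\in(0,1/10]$,*
$$\mathbb E\,\mathtt{Regret}(T)=O(\sqrt d\,T^{1-\beta}),\qquad\mathbb E\,\mathtt{Viol}(T)=O(WT^{10\beta}).$$

*Proof Sketch.* Homogenization and bisection turn Theorem 2 into a linear optimization routine. Part (a) calls it on doubling epochs. Part (b) uses it to implement infeasible projections for blocked gradient descent. See Appendix E. ∎

**Remark 2 (Random versus Adversarial Constraints).** Take $r=d^{-K}$ for a large constant $K$, and allow $d\,\mathrm{polylog}\,d$ bits. Blanchard's adversary forces $d^{(2-o(1))K}$ infeasible queries. With i.i.d. constraints, Theorem 3(a) gives $d^{O(\sqrt K)}$ infeasible rounds over any horizon $T\le d^{O(K)}$.

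## 6 Conclusions

For i.i.d. data, nearly linear memory does not force polynomial dependence on the condition number. This holds for regression, for learning halfspaces, and for online optimization under random linear constraints. The stream can stand in for a stored preconditioner, because suitably rounded averages can be recomputed exactly from fresh samples.

**Limitations.** The exponents are large. Our bounds improve on the classical ones only when the condition number exceeds a large power of $d$. We prove no matching lower bound, so sample complexity $\mathrm{poly}(d,\log\kappa)$ is not excluded. The constraints must be linear, and regret is measured against almost surely feasible actions. We have not optimized the exponent $10\beta$ in Theorem 3(b).

## Appendix A: A Useful Lemma

**Lemma 1.** *Let $A\in\mathbb Z^{d\times d}$ be nonsingular and readable entry by entry, and let $y\in\mathbb Z^d$ be stored. Suppose that all entries of $A$, $y$ and $A^{-1}y$ have absolute value at most $X\ge d$. Then $A^{-1}y$ can be computed to within $1/X$ in each coordinate with $O(d^6)$ reads and $O(d\log X)$ bits.*

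*Proof.* By Cramer's rule it suffices to compute $d+1$ determinants, one after another. Each has absolute value at most $X^{2d}$, so it fits in $O(d\log X)$ bits. It is determined by its residues modulo the first $2d+1$ primes above $X$. These primes have $O(\log X)$ bits, and the residues can be combined incrementally by the Chinese remainder theorem.

Fix such a prime $p>d$ and one of the matrices $B$. For each $l$, compute $Be_l,\dots,B^de_l$ modulo $p$, keeping two vectors at a time. This yields the traces of $B,\dots,B^d$ with $d^4$ reads. Newton's identities then give $\det B$ modulo $p$, since they divide only by $1,\dots,d$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\rho$ be the least power of two above $(\mathsf S(d,\kappa)\Lambda/\epsilon\delta)^C$, for a large constant $C$. Put $\epsilon_0=\rho^{-10}$. Say that $x$ has *error $e$ at level $j$* for the input $b$ if $\|x-H_j^{-1}b\|_{H_j}\le e\|b\|_{H_j^{-1}}$.

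We show by downward induction on $j$ that, outside two kinds of unlikely events, $\mathrm{Crude}_j$ has error $1/\rho$ and $\mathrm{Solve}_j$ has error $\epsilon_0$. Normalize $\|b\|_{H_j^{-1}}=1$ and write $z^*=H_j^{-1}b$.

*The top level.* Since $\|\rho^{-s}H_s-I\|\le\kappa\rho^{-s}\le1/\rho$, the routine $\mathrm{Crude}_s$ has error $1/\rho$.

*Repeatable entries.* Let $j<s$ and $\nu=\rho^{j+1}$. Then $H_{j+1}\succeq\nu I$ and $\Delta_j\le\nu$. By induction,
$$\Delta_j\|\mathrm{Solve}_{j+1}(e_l)-H_{j+1}^{-1}e_l\|\le\epsilon_0.$$
For fixed $t$, the function $\mathrm{rd}$ is nonconstant on $[t-\epsilon_0,t+\epsilon_0]$ for at most three of the $\rho^5$ values of $u$. So, except with probability $3d^2\rho^{-5}\le\rho^{-3}$, every read in step 3 returns an entry of the single matrix $\widetilde P=\mathrm{rd}(P_j)$. The matrix $\rho^5\widetilde P$ is integral, and $\|\widetilde P-P_j\|\le d\rho^{-5}\le\rho^{-4}$.

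*The crude solve.* The matrix $P_j$ is symmetric, with spectrum in $[1/\rho,1]$. Hence
$$\|\widetilde P^{-1}\|\le2\rho,\qquad\|\widetilde P^{-1}-P_j^{-1}\|\le2\rho^{-2}.$$
Let $y^*=H_{j+1}^{-1}b$, so that $z^*=P_j^{-1}y^*$. Since $\|b\|_{H_{j+1}^{-1}}\le1$, we have $\sqrt\nu\|y^*\|\le1$ and $\sqrt\nu\|y-y^*\|\le\epsilon_0$. Therefore
$$\sqrt\nu\,\|z-z^*\|\le2\rho\epsilon_0+2\rho^{-2}\le3\rho^{-2},\qquad\sqrt\nu\,\|z\|\le\rho+1.$$

Step 4 converts this Euclidean bound into a bound in the norm we need. Put $b'=b+\Delta_jz$. Since $H_{j+1}z^*=b+\Delta_jz^*$,
$$\|H_{j+1}^{-1}b'-z^*\|_{H_{j+1}}=\Delta_j\|z-z^*\|_{H_{j+1}^{-1}}\le3\rho^{-2},\qquad\|b'\|_{H_{j+1}^{-1}}\le2\rho.$$
As $H_j\preceq H_{j+1}$, the output has error at most $3\rho^{-2}+2\rho\epsilon_0\le1/(2\rho)$ at level $j$.

*Refinement.* Suppose that the current $x$ has error $e\le1$, so $\|x\|_{H_j}\le2$. Let $\zeta=\|\hat r-(b-H_jx)\|_{H_j^{-1}}$. By (1) and $H\preceq H_j$,
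$$\mathbb E\zeta^2\le\frac1n\mathbb E\big[(v^\top H_j^{-1}v)\langle v,x\rangle^2\big]\le\frac{\Lambda\|x\|_{H_j}^2}{n}.\tag{2}$$
Thus $\zeta\le\epsilon_0/4$, except with probability $64\Lambda\rho^{-5}\le\rho^{-3}$. The new error is at most $\zeta+(e+\zeta)/\rho$. After 11 steps it is at most $\epsilon_0/2$. This completes the induction.

*Samples and probability.* A call of $\mathrm{Solve}_j$ makes $O(d^6)\le d^c$ calls of $\mathrm{Solve}_{j+1}$, for an absolute constant $c$. The total number of calls is at most $d^{c(s+1)}$. Its logarithm is at most
$$c\log d\,\Big(\frac{\log\kappa}{\log\rho}+3\Big)\le\log\rho,$$
by the choice of $\rho$. So the algorithm reads at most $11\rho^{26}$ samples. Each exceptional event has probability at most $\rho^{-3}$, conditionally on any history with no earlier exception. Their total probability is at most $22\rho^{-2}\le\delta/2$.

*Precision and memory.* Each call rescales its input by a power of two to have Euclidean norm in $[1,2]$, and returns $0$ on input $0$. By Markov's inequality, all samples have norm $(\kappa\rho)^{O(1)}$ except with probability $\delta/2$. All intermediate vectors then have norm $(\kappa\rho)^{O(1)}$.

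Every norm used above is within a factor $(\kappa\rho)^{O(1)}$ of the Euclidean norm. A call performs $\rho^{O(1)}$ vector additions. Rounding to $O(\log(\kappa\rho))$ bits per coordinate therefore uses no more than the slack left in the two error bounds. Lemma 1 applies after scaling, with $X=(\kappa\rho)^{O(1)}$. Each of the $s+1$ levels holds $O(d\log(\kappa\rho))$ bits, which gives the memory bound. ∎

**Proof of Corollary 1.** Put $v=3\sqrt\kappa\,a$ and $H=I+9\kappa\Sigma$. Then $10I\preceq H\preceq10\kappa I$, and the moment condition in (1) holds with $\Lambda=d+2$.

Given an estimate $x$, let $\hat g$ be the average of $9\kappa\,a(b-\langle a,x\rangle)=vv^\top(\theta-x)$ over $\lceil100\Lambda/\delta'\rceil$ samples. As in (2), with probability $1-\delta'$,
$$\|\hat g-(H-I)(\theta-x)\|_{H^{-1}}\le0.1\|\theta-x\|_H.$$
Since $H\succeq10I$, it follows that $\|H^{-1}\hat g-(\theta-x)\|_H\le0.2\|\theta-x\|_H$.

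Add to $x$ the output of Theorem 1 on $\hat g$, with accuracy $0.1$ and failure probability $\delta'$. This multiplies $\|\theta-x\|_H$ by at most $0.32$. Start from $x=0$, repeat $m=O(\log(\kappa/\epsilon))$ times, and take $\delta'=1/(40m)$. Storing $O(\log(d\kappa/\epsilon))$ bits per coordinate makes rounding negligible. ∎

## Appendix C: Construction of Covers

**Lemma 2 (Length estimator).** *Let $H=\lambda I+\mathbb E[vv^\top]\preceq\kappa\lambda I$, and suppose that $\|v\|^2_{H^{-1}}\le\Lambda$ almost surely, with $\Lambda$ an integer. Using $k(\mathsf S(d,\kappa)\Lambda)^{O(1)}$ samples, one can store $O(k)$ vectors that define a function $\hat\ell$ with $\hat\ell(tu)=t^2\hat\ell(u)$. For each fixed $u$, with probability at least $1-2^{-k}$,*
$$\tfrac12\|u\|_{H^{-1}}^2\le\hat\ell(u)\le2\|u\|_{H^{-1}}^2.\tag{3}$$

*Proof.* With independent random signs $\sigma_i$ and $\sigma'_l$, let
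$$\xi=\sqrt\lambda\sum_{l=1}^d\sigma'_le_l+\Lambda^{-1/2}\sum_{i=1}^\Lambda\sigma_iv_i.$$
Then $\mathbb E[\xi\xi^\top]=H$. Suppose that $\|u\|_{H^{-1}}=1$, and let $Z=\langle u,H^{-1}\xi\rangle$. We have $\mathbb EZ^2=1$. Since $\langle u,H^{-1}v\rangle^2\le\Lambda$, expanding the fourth power gives $\mathbb EZ^4\le4$.

Take a group of 1000 independent copies of $\xi$. For each copy, store the output $q$ of Theorem 1 on input $\xi$, with accuracy $1/(50\sqrt d)$ and failure probability $10^{-5}$. Three events hold together with probability at least $0.9$:

- The root mean square of $Z$ over the group lies in $[0.85,1.15]$, by Chebyshev's inequality.
- The group mean of $\|\xi\|^2_{H^{-1}}$ is at most $25d$, by Markov's inequality.
- All 1000 solves succeed.

On these events, the root mean square of $\langle u,q\rangle$ lies in $[0.75,1.25]$, so its square lies in $[1/2,2]$. Let $\hat\ell(u)$ be the median of this mean square over $O(k)$ independent groups. A Chernoff bound finishes the proof. ∎

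Call an estimator *corrected* if its value is replaced by $\|u\|^2_{H^{-1}}$ wherever (3) fails. Correction is only a device for the analysis, and Appendix D removes it.

**Lemma 3 (Shrinking).** *Suppose that $\|v\|^2\le\kappa\lambda$, and let $m=\lceil\log_2\kappa\rceil$. From $m$ corrected estimators one can define a weight function $w$ with values in $(0,1]$ and $\Pr[w(v)<1]\le1/4$. Moreover, $G=\lambda I+\mathbb E[w(v)vv^\top]$ satisfies*
$$w(u)\|u\|^2_{G^{-1}}\le32dm\qquad\text{whenever }\|u\|^2\le\kappa\lambda.$$

*Proof.* Start from $w_0\equiv1$, and define
$$G_i=2^{m-i}\lambda I+\mathbb E[w_i(v)vv^\top],\qquad\ell_i(u)=w_i(u)\|u\|^2_{G_i^{-1}}.$$
We maintain $\ell_i\le32dm$ on the stated ball. Initially $\ell_0\le1$.

This invariant lets us apply Lemma 2 to $\sqrt{w_i(v)}\,v$, with condition bound $\kappa+1$. We obtain an estimator $\hat\ell_i$ for $G_i$. Set $w_{i+1}(u)=w_i(u)/2$ if $w_i(u)\hat\ell_i(u)>8dm$, and set $w_{i+1}(u)=w_i(u)$ otherwise.

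Then $G_{i+1}\succeq G_i/2$. If the weight of $u$ was halved, then $\ell_{i+1}(u)\le\ell_i(u)$. If not, (3) gives $\ell_i(u)\le16dm$, so $\ell_{i+1}(u)\le32dm$.

Finally, $\mathbb E\ell_i(v)\le d$, and halving implies $\ell_i(v)>4dm$. So step $i$ halves the weight of $v$ with probability at most $1/(4m)$. Take $w=w_m$. ∎

**Lemma 4 (Cover).** *An $\alpha'$-cover can be built from $Jm$ corrected estimators, where $J=\lceil\log_2(1/\alpha')\rceil$. Its test depends only on these estimators. Each sample requested by Lemma 2 during the construction costs at most $\lceil1/\alpha'\rceil$ copies of $v$.*

*Proof.* Let $S_1$ be the ball of squared radius $\kappa\lambda$. For $j=1,\dots,J$, let $v^{(j)}$ be the first of $\lceil1/\alpha'\rceil$ copies of $v$ that lies in $S_j$, or $0$ if there is none. Apply Lemma 3 to $v^{(j)}$, obtaining $w^{(j)}$ and $G^{(j)}$. Put $S_{j+1}=S_j\cap\{w^{(j)}<1\}$.

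If $\Pr[v\in S_j]\ge\alpha'$, a copy in $S_j$ is found with probability above $1/2$. Lemma 3 then gives $\Pr[v\in S_{j+1}\mid v\in S_j]\le1/2$. Hence $\Pr[v\in S_{J+1}]\le\alpha'$.

The test accepts $u$ if $w^{(j)}(u)=1$ for some $j$. This gives (C3). The sampler picks $j$ uniformly and returns $\sqrt{w^{(j)}(v^{(j)})}\,v^{(j)}$. This gives (C1). The matrix of the cover is $H=\frac1J\sum_jG^{(j)}$, so $H\succeq G^{(j)}/J$ for every $j$. Lemma 3 now gives (C2) with $\Lambda=32dmJ$. ∎

Drawing from a sampler never calls the solver. This is why the costs of successive constructions add and do not multiply.

## Appendix D: Proof of Theorem 2

Step 4 of Algorithm 2 uses failure probability $1/(100LN)$ and accuracy $\epsilon=c/\Lambda^2$, for a small constant $c$.

We first analyze an *ideal run*. In it, all estimators are corrected, and any failed solve in step 4 is replaced by the exact solution. Every vector being covered has norm at most $2^L=\sqrt{\kappa\lambda}$. So Lemma 4 applies, and all covers in the ideal run satisfy (C1)–(C3).

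**Step 1: a regret bound within one phase.** Condition on the start of phase $p$. Write
$$H=H^{(p)},\qquad\Phi_p=\|x^*\|_H,\qquad z=Rx^*/\Phi_p.$$
For the analysis, continue the phase for all $N$ iterations, ignoring $\iota$. Let $h_i,g_i,q_i$ be the values in iteration $i$.

In a correction, $g_i=v_p(a)$ for a live $a$. In a probe, (C1) shows that either $g_i=0$ or
$$g_i=\frac{t\,v_p(a)}{1+\langle v_p(a),h_i\rangle},$$
where $a$ is live, $t\in[0,1]$, and the denominator is at least $1/2$. Consequently $\|g_i\|_{H^{-1}}\le2\sqrt\Lambda$ and $\langle g_i,z\rangle\ge0$ in every iteration. Also $\langle g_i,h_i\rangle\le-1/2$ in a correction, and $\langle g_i,h_i\rangle\le1$ in a probe.

We have $\|q_i-H^{-1}g_i\|_H\le2\epsilon\sqrt\Lambda$ and $\|q_i\|_H\le3\sqrt\Lambda$. Thus
$$\|h_i-z\|_H\le\Theta:=R+3N\eta\sqrt\Lambda=O(\Lambda^{3/2}).$$
Expanding the square gives
$$\|h_{i+1}-z\|_H^2\le\|h_i-z\|_H^2-2\eta\langle g_i,z-h_i\rangle+4\eta\epsilon\sqrt\Lambda\,\Theta+9\eta^2\Lambda.$$
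Summing over $i$, for small enough $c$,
$$\sum_{i=1}^N\langle g_i,z-h_i\rangle\le\frac{R^2}{2\eta}+N\big(2\epsilon\sqrt\Lambda\,\Theta+4.5\,\eta\Lambda\big)\le\frac N{10}.$$
If $N'$ is the number of probes, this implies
$$\frac{N-N'}2-N'+\sum_{\text{probes}}\langle g_i,z\rangle\le\frac N{10}.$$
Hence $N'\ge N/4$, so the $\iota$-th probe exists. It also follows that $\sum_{\text{probes}}\langle g_i,z\rangle\le2N$.

**Step 2: the potential contracts.** For a probe $i$, let $m_i\ge0$ be the mean of $\langle\tilde v,z\rangle$ under that probe's sampler. This is the conditional expectation of $\langle g_i,z\rangle$ just before $g_i$ is drawn. Therefore $\mathbb E\sum_{\text{probes}}m_i\le2N$. Since $\iota$ is independent and uniform on $\{1,\dots,N/4\}$, the value $m_*$ at the selected probe satisfies $\mathbb Em_*\le8$.

Let $H'=H^{(p+1)}$ be the matrix of the selected cover. By (C1) and (C2), every output of its sampler satisfies $0\le\langle\tilde v,z\rangle\le\sqrt\Lambda\|z\|_{H'}$. So
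$$\|z\|_{H'}^2=\lambda\|z\|^2+\mathbb E\langle\tilde v,z\rangle^2\le\big(\sqrt\lambda\|z\|+\sqrt\Lambda\,m_*\big)\|z\|_{H'}.$$
Divide by $\|z\|_{H'}$ and multiply by $\Phi_p/R$. This gives $\Phi_{p+1}\le\sqrt\lambda+m_*\Phi_p/16$, and hence
$$\mathbb E\Phi_{p+1}\le2^{-L}+\tfrac12\mathbb E\Phi_p.$$
Since $\Phi_0\le2$, we obtain $\mathbb E\Phi_L\le4\cdot2^{-L}$. By Markov's inequality, $\Phi_L<\gamma/\sqrt\Lambda$ with probability at least $0.96$.

On this event, every $a$ that is live for $(\mu_L,\mathcal C_L)$ satisfies
$$0<\frac{\gamma}{1+\langle a,\mu_L\rangle}\le\langle v_L(a),x^*\rangle\le\sqrt\Lambda\,\Phi_L<\gamma.$$
Therefore $\langle a,\mu_L\rangle>0$.

**Step 3: most constraints stay live.** Suppose that, in some iteration, the live vectors with $\langle v_p(a),h\rangle<-1/2$ have probability above $\alpha'$. That iteration is then a probe with probability at most $e^{-n\alpha'}\le1/(100LN)$. So, with probability at least $0.99$, no such iteration is a probe.

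At the selected probe, every other live $a$ has $1+\langle a,\mu_{p+1}\rangle\ge2^{-p-1}$ and $v'(a)=v_{p+1}(a)$. By (C3), at most $\alpha'$ of this mass fails the new test. Thus the non-live mass grows by at most $2\alpha'$ per phase. It starts at most $\alpha'$, so it ends at most $(2L+1)\alpha'=\alpha$.

**Step 4: resources and the real run.** The algorithm builds $O(LNJm)$ estimators and makes at most $LN$ further solver calls. Here $m=4L$, $\Lambda=32dmJ$ and $N=O(\Lambda^2)$. Each requested sample costs at most $\lceil1/\alpha'\rceil$ stream samples. Both $L$ and $\mathsf S(d,16^L)$ are at most $(\mathsf S(d,1/\gamma)\log(2/\alpha))^{O(1)}$. The total is therefore
$$k\,\alpha^{-1}\big(\mathsf S(d,1/\gamma)\log(2/\alpha)\big)^{O(1)}.$$

Give the real and ideal runs the same randomness. They agree until a solve in step 4 fails, or an estimator is evaluated at a vector where (3) fails. The first event has probability at most $0.01$.

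An estimator is evaluated only on scalar multiples of stream samples that arrive after its construction. By homogeneity and independence, each pair consisting of an estimator and a later sample fails with probability at most $2^{-k}$. Let $\ell=\log(d/\alpha\gamma)$. Taking $k=\Theta(\ell)$ makes the union bound at most $0.01$. The real run thus succeeds with probability at least $0.93$, and the factor $k$ is absorbed in the stated sample bound.

For memory, the test of $\mathcal C_p$ depends on no earlier cover. Its sampler additionally needs only $\mu_{p-1}$, $\mu_p$ and the test of $\mathcal C_{p-1}$. So phase $p$ stores the estimators of three covers: $\mathcal C_{p-1}$, $\mathcal C_p$ and that of the current probe. These comprise $O(Jmk)=O(\ell^3)$ vectors.

All stored vectors have norm $2^{O(L)}$, and all matrices have spectrum in $[2^{-O(L)},2^{O(L)}]$. Keeping $O(\ell)$ bits per coordinate therefore makes rounding errors negligible relative to the solver tolerances, which we halve to accommodate them. Including the solver's workspace, the memory is $O(d\ell^4)$ bits. ∎

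## Appendix E: Proof of Theorem 3

**Lemma 5 (Linear optimization).** *Let $c$ be a unit vector and $\sigma=r\epsilon/(8\sqrt d)$. Under Assumption 1, with probability at least $1-\delta$, one can find $x$ such that*
$$B(x,\sigma)\subseteq\mathcal K,\qquad\Pr[\langle a,x\rangle>b-\sigma]\le\alpha,\qquad\langle c,x\rangle\le\min_{u\in\mathcal K^\star}\langle c,u\rangle+\epsilon.$$
*The procedure reads $\alpha^{-1}(\mathsf S(d,1/r\epsilon)\log(1/\alpha\delta))^{O(1)}$ constraints and uses $O(d\log^4(d/r\epsilon\alpha\delta))$ bits.*

*Proof.* Let $\mathrm{OPT}$ be the minimum, and consider a level $\upsilon\ge\mathrm{OPT}+\epsilon/2$. Contract the ball of Assumption 1 toward a minimizer by the factor $\epsilon/(4\sqrt d)$. This gives a ball $B(x_0,2\sigma)$ inside $\mathcal K^\star\cap\{\langle c,x\rangle\le\upsilon\}$.

Form a mixture of constraints. With probability $1/2$ take a stream constraint. Otherwise choose uniformly among the $2d$ facets of $\mathcal K$ and the level constraint; call these the *explicit* constraints. Tighten every constraint by $\sigma$.

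Represent a tightened constraint $\langle a,x\rangle\le b'$ by the unit vector along $(-a,b')$. Its slack $t$ at $x_0$ is at least $\sigma$, and $|b'|\le t+\sqrt d$. So the unit vector along $(x_0,1)$ has margin at least
$$\frac{t}{(1+t+\sqrt d)\sqrt{1+d}}\ge\frac{\sigma}{5d}.$$

Apply Theorem 2 in dimension $d+1$ with error $\alpha/(8d)$, and let $(\xi,\tau)$ be the output. Each explicit constraint has mass at least $1/(4d+2)>\alpha/(8d)$. On success, all of them therefore hold strictly. Opposite facets force $\tau>0$. Then $x=\xi/\tau$ satisfies the tightened explicit constraints, and it violates a tightened stream constraint with probability at most $\alpha/4$.

Accept a candidate if it satisfies the tightened explicit constraints and violates at most an $\alpha/2$ fraction of $O(\alpha^{-1}\log(1/\delta'))$ fresh tightened constraints. Try $O(\log(1/\delta'))$ candidates. By Chernoff bounds, the following holds at any given level with probability $1-\delta'$. Every accepted point has violation probability at most $\alpha$, and some point is accepted if $\upsilon\ge\mathrm{OPT}+\epsilon/2$.

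Now bisect on $\upsilon\in[-\sqrt d,\sqrt d+1]$ down to width $\epsilon/2$. Keep an accepted point at the upper end, and take $\delta'=\delta/O(\log(d/\epsilon))$. ∎

Below we use Lemma 5 with $\epsilon=1/T$ and $\delta=T^{-3}$. For $\alpha\ge1/T$, a call takes at most $W_0/\alpha$ rounds, where $W_0=\mathsf S(d,T/r)^{O(1)}$. There are at most $T$ calls, so failures contribute negligibly to the expectations. Outputs are clipped to $\mathcal K$, and a zero objective is replaced by any unit vector. The slack $\sigma$ lets us round all points, including convex combinations, to $O(\log(dT/r))$ bits without losing feasibility.

**Part (a).** Divide time into epochs of lengths $1,2,4,\dots$. In each epoch of length $n\ge2W_0$, run Lemma 5 with $\alpha=W_0/n$. The objective is the normalized average $\hat c$ of all earlier cost vectors. Play the output throughout the next epoch. Until an output is available, play $0$.

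The initial period has $O(W_0)$ rounds. Each later epoch has at most $2W_0$ expected violations. So $\mathbb E\,\mathtt{Viol}(T)=O(W_0\log T)$.

Let $\bar c=\mathbb Ec_t$. Since $\mathbb E\|\hat c-\bar c\|=O(n^{-1/2})$, the point computed in an epoch of length $n$ has expected suboptimality $O(\sqrt{d/n})+1/T$ for $\bar c$. Moreover,
$$\mathbb E\min_{u\in\mathcal K^\star}\sum_t\langle c_t,u\rangle\ge T\min_{u\in\mathcal K^\star}\langle\bar c,u\rangle-\sqrt{dT}.$$
Summing over the epochs gives expected regret $O(\sqrt{dT}+\sqrt d\,W_0)$.

**Part (b).** Let $B=\lceil T^{2\beta}\rceil$. If $T<12B^5W_0$, run ordinary online gradient descent on $\mathcal K$. Its regret is $O(\sqrt{dT})$, and the violation bound is trivial. Otherwise set $\alpha=6B^3W_0/T$ and $\tau=D^2/B$.

We first build an infeasible projection, in the sense of Garber and Kretzu (2022), for a point $y$ within distance $D$ of $\mathcal K$. Start from any output $x$ of Lemma 5. Call Lemma 5 in the direction $x-y$ to obtain $z$. If $\langle x-y,x-z\rangle\le\tau$, stop. Otherwise set $x\leftarrow x+(z-x)/B$ and repeat.

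Each update lowers $\|x-y\|^2$ by at least $D^2/B^2$, and initially $\|x-y\|^2\le4D^2$. So there are at most $6B^2$ calls, which take at most $T/B$ rounds. The result is a convex combination of their outputs. Its violation probability is therefore at most $6B^2\alpha$.

At termination, every $u\in\mathcal K^\star$ satisfies $\langle x-y,x-u\rangle\le\tau+2D/T\le2\tau$. Hence
$$\|x-u\|^2\le\|y-u\|^2+4\tau.\tag{4}$$

Split time into at most $B$ blocks of length $\lceil T/B\rceil$. Use the first two blocks to compute two initial points, by projecting $0$. Meanwhile, play as in part (a) with zero costs. These two blocks contribute $O(DT/B)$ regret and $O(W_0\log T)$ expected violations.

Then run two copies of blocked gradient descent, one on the odd blocks and one on the even blocks. A copy plays its point $x$ for one block. It forms $\bar g$, the sum of the subgradients divided by $\lceil T/B\rceil$. During the next block it projects $y=x-(D/\sqrt B)\bar g$.

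By (4), the usual telescoping argument gives, for each copy and every $u\in\mathcal K^\star$,
$$\sum_{\text{blocks}}\langle\bar g,x-u\rangle\le\frac{D^2+D^2+4B\tau}{2D/\sqrt B}=3D\sqrt B.$$
So the regret is $O(DT/\sqrt B)=O(\sqrt d\,T^{1-\beta})$. The expected number of violations after the first two blocks is at most $6B^2\alpha T=36B^5W_0$.

Taking $W=\sqrt d\,W_0\log T=\mathsf S(d,T/r)^{O(1)}$ proves both parts. ∎
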